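\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\dr}{\mathsf{d}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Derivation of the Stability Region of a Cognitive Shared Channel with a Rechargeable Primary Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources share a slotted channel with multipacket reception. The primary source runs on harvested energy. The secondary source uses the slots that the primary leaves free, and enters the other slots with probability $p$. Pappas, Jeon, Ephremides, and Traganitis found the stability region of this system, for Bernoulli arrivals and an infinite battery, by analyzing two dominant systems and optimizing each over $p$. We give a simpler proof which needs neither step. The region consists of the rate pairs lying strictly below some point of a fixed triangle, and both stability and instability are derived from one-slot drifts. For arrival rates below one, and positive harvesting rate and interference-free success probabilities, the proof decides every boundary point. This corrects one boundary segment in the case where interference does not affect the primary. The same drifts show that every battery of capacity at least one gives the same region, when energy is stored after the transmission of the slot.
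\end{abstract}

\begin{IEEEkeywords}
cognitive radio, energy harvesting, stability region, Lyapunov drift, multipacket reception
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} cognitive radio system lets a secondary user take the channel time that a primary user leaves unused. If receivers can decode overlapping packets, the secondary may also gain by transmitting together with the primary. This has a cost when the primary runs on harvested energy, because every failed attempt uses up part of a limited supply.

Pappas, Jeon, Ephremides, and Traganitis \cite{pappas} quantified this tradeoff for two source-destination pairs. Their main result \cite[Theorem III.1]{pappas} describes the arrival rates for which some access probability $p$ keeps both packet queues stable, the battery being infinite. The purpose of this paper is to prove that result more simply.

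We first recall the earlier arguments. The proof in \cite{pappas} follows the dominant system method of Rao and Ephremides \cite{rao}. Each node in turn is made to send dummy packets, and service rates are computed from Little's theorem and flow balance. Loynes' theorem \cite{loynes} gives stability conditions, an indistinguishability argument transfers them to the true system, and the two families of regions are optimized over $p$. Loynes' theorem does not decide the boundary. There is also a difficulty, pointed out by Jeon and Ephremides \cite{jeon} for the related ALOHA model: dummy packets drain the battery, so sample-path dominance can fail. They use saturated throughputs for an inner bound and dummy packets for an outer bound, and then optimize. El Shafie and Sultan \cite{shafie} corrected the finite battery calculation of \cite{pappas}. We know of no later proof of the main theorem itself.

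Our proof starts from the observation that the formulas of \cite{pappas} describe the points strictly below a triangle. For any other rate pair, a separating line gives a linear combination of the queues and the battery that is a submartingale, and this excludes stability. For a rate pair below the triangle, the point above it supplies $p$. The battery is then empty only finitely often, and the queues have a quadratic Lyapunov function. No dummy packets are sent, no stationary probability is computed, and nothing is optimized over $p$.

The tools are classical. Convex hulls of service vectors were used to describe stability regions by Tassiulas and Ephremides \cite{tassiulas}, and under average power constraints by Neely \cite{neely}. Quadratic Lyapunov functions for walks in a quadrant were developed by Fayolle \cite{fayolle}. The idea that a battery with a positive surplus eventually stops being a constraint appears in the work of Ozel and Ulukus \cite{ozel}; see also \cite{morsi}. Our contribution is to combine these tools into a short and complete proof.

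Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:analysis} contains its whole proof. Sections~\ref{sec:finite} and~\ref{sec:collision} treat finite batteries and the collision channel, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

The model is that of \cite{pappas}. At the start of slot $t=0,1,\dots$, the primary source $s_1$ and the secondary source $s_2$ hold $Q_1^t$ and $Q_2^t$ packets, and the battery of $s_1$ holds $B^t$ units of energy. The initial state is fixed and arbitrary. Let $I^t$ indicate that $s_1$ transmits in slot $t$, and let $D_i^t$ indicate that $s_i$ delivers a packet. Then
\begin{align}
Q_i^{t+1}&=Q_i^t-D_i^t+A_i^t,\\
B^{t+1}&=\min\{B^t-I^t+H^t,\,c\},\label{eq:battery}
\end{align}
where the capacity $c$ is infinite except in Section~\ref{sec:finite}. The arrivals $A_1^t,A_2^t$ and the harvest $H^t$ are Bernoulli variables with means $\lambda_1,\lambda_2$ and $\delta$. They are independent of each other, of the past, and of the transmissions of slot $t$ and their outcomes.

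Given the past, a transmission of $s_i$ succeeds with probability $q_{i/i}$ if it is alone in its slot, and with probability $q_{i/1,2}\le q_{i/i}$ otherwise. We abbreviate
\begin{equation*}
a=q_{1/1},\quad a'=q_{1/1,2},\quad b=q_{2/2},\quad b'=q_{2/1,2},
\end{equation*}
and put $\Delta_1=a-a'$ and $\Delta_2=b-b'$. Throughout, we assume
\begin{equation}\label{eq:standing}
a,b,\delta>0,\qquad \lam=(\lambda_1,\lambda_2)\in[0,1)^2 .
\end{equation}
This excludes only a link that never works, a battery that is never charged, and a source that receives a packet in every slot.

Queue $i$ is \emph{stable} if
\begin{equation}\label{eq:stable}
\lim_{x\to\infty}\lim_{t\to\infty}\Pr[Q_i^t<x]=1 .
\end{equation}
Nothing is required of the battery.

\section{Main Results}\label{sec:main}

\subsection{The cognitive access protocol}

The primary transmits exactly when $Q_1^t>0$ and $B^t>0$. If $Q_2^t>0$, the secondary transmits with probability $1$ when the primary is silent, and with probability $p$, using a fresh coin, when it is not. The \emph{stability region} $\cR$ is the set of $\lam$ for which some $p\in[0,1]$ makes both packet queues stable.

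\subsection{Stability criteria}

Set $\eta=ab'+ba'-ab$ and $\Gamma=\delta ab'+(1-\delta)b\Delta_1$. All regions below consist of nonnegative rate pairs. For $\eta>0$, let $\cR_1=\cR_1'\cup\cR_1''$, where
\begin{align}
\cR_1'=\{\lam:\ &\Delta_2\lambda_1+a'\lambda_2<a'b,\nonumber\\
&\lambda_1\le\delta a',\ \lambda_1<\delta a\},\label{eq:R1a}\\
\cR_1''=\{\lam:\ &b'\lambda_1+\Delta_1\lambda_2<\Gamma,\ \delta a'<\lambda_1<\delta a\}.\label{eq:R1b}
\end{align}
For $\eta\le0$, let
\begin{equation}\label{eq:R1c}
\cR_1=\{\lam:\ b\lambda_1+a\lambda_2<ab,\ \lambda_1<\delta a\}.
\end{equation}
In both cases let $\cR_2=\cR_2'\cup\cR_2''$, where
\begin{align}
\cR_2'=\{\lam:\ &\lambda_1<\delta a,\ \lambda_2\le(1-\delta)b\},\\
\cR_2''=\{\lam:\ &b'\lambda_1+\Delta_1\lambda_2<\Gamma,\nonumber\\
&(1-\delta)b<\lambda_2<(1-\delta)b+\delta b'\}.
\end{align}

\begin{theorem}[Pappas et al.]\label{thm:main}
Under \eqref{eq:standing} and with an infinite battery,
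\begin{equation*}
\cR=\cR_1\cup\cR_2=\cR_1 .
\end{equation*}
\end{theorem}

These are the regions of \cite{pappas} with denominators cleared, except that we have added the condition $\lambda_1<\delta a$ to \eqref{eq:R1a}. That condition is redundant unless $\Delta_1=0$. If $\Delta_1=0$ and $\eta>0$, the original formula includes a boundary segment on the line $\lambda_1=\delta a$, and the proof below shows that the system is unstable there. The inclusion $\cR_2\subset\cR_1$ is noted in \cite{pappas} for $\eta>0$; it holds for every $\eta$.

\section{Analysis using One-Slot Drifts}\label{sec:analysis}

Let $\mathcal F_t$ be the history up to the start of slot $t$. The \emph{drift} of a process $X$ is $\dr X=\E[X^{t+1}-X^t\mid\mathcal F_t]$. We omit the index $t$ when possible. With $\bQ=(Q_1,Q_2)$ and $\mu_i=\E[D_i^t\mid\mathcal F_t]$,
\begin{equation}\label{eq:drifts}
\dr\bQ=\lam-\bmu,\qquad \dr B=\delta-I .
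\end{equation}
Besides the separation of disjoint convex sets in the plane by a line, we use two textbook facts.
\begin{itemize}
\item \emph{Strong law} \cite[Ch.~2]{hall}. A martingale $M$ with uniformly bounded increments satisfies $M^t/t\to0$ almost surely.
\item \emph{Foster's criterion} \cite[Chs.~11, 13]{meyn}. Suppose that a countable Markov chain has a state which can be reached from every state and has a self-loop. Suppose also that some function $V\ge0$ has finite drift everywhere and $\dr V\le-1$ outside a finite set. Then the law of the chain converges in total variation to a probability distribution that does not depend on the initial law.
\end{itemize}

\subsection{The region lies below a triangle}\label{sec:geometry}

The mean numbers of packets delivered when $s_1$ alone, $s_2$ alone, or both transmit are
\begin{equation*}
\bu_1=(a,0),\qquad \bu_2=(0,b),\qquad \bu_3=(a',b').
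\end{equation*}
The primary has energy for a fraction $\delta$ of the slots. Accordingly, let $\cT$ be the closed, possibly degenerate, triangle with vertices
\begin{equation*}
P_j=(1-\delta)\bu_2+\delta\bu_j,\qquad j=1,2,3,
\end{equation*}
and let
\begin{equation*}
\cS=\{\lam\ge0:\ \lambda_1<v_1,\ \lambda_2<v_2\text{ for some }\bv\in\cT\}.
\end{equation*}
We claim that $\cR_2\subset\cS=\cR_1$.

Along $P_2,P_3,P_1$ the abscissa is nondecreasing, from $0$ to $\delta a$, and the ordinate is nonincreasing. The form $bv_1+av_2$ equals $ab$ at $P_2$ and $P_1$, and $ab+\delta\eta$ at $P_3$. So the upper boundary of $\cT$ is the broken line $P_2P_3P_1$ if $\eta>0$ (which forces $a',b'>0$), and the segment $P_2P_1$ if $\eta\le0$. The set $\cS$ consists of the $\lam\ge0$ with $\lambda_1<\delta a$ that lie strictly under this boundary. Substituting the vertices shows that the first inequalities in \eqref{eq:R1a}, \eqref{eq:R1b} and \eqref{eq:R1c} become equalities on $P_2P_3$, $P_3P_1$ and $P_2P_1$, respectively. Hence $\cS=\cR_1$.

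A point of $\cR_2'$ has $\lambda_1<\delta a$ and lies strictly under $P_2P_1$. A point of $\cR_2''$ lies strictly to the left of $P_3P_1$, at a height strictly between those of the endpoints, so a slightly higher point of that segment exceeds it in both coordinates. Hence $\cR_2\subset\cS$.

It remains to show that $\cR=\cS$.

\subsection{Rates in $\cS$ can be stabilized}\label{sec:suff}

Let $\bv\in\cT$ exceed $\lam$ in both coordinates. By the definition of $\cT$, there are $\rho\in[0,\delta]$ and $p\in[0,1]$ with
\begin{equation}\label{eq:mix}
\bv=(1-\rho)\bu_2+\rho\big((1-p)\bu_1+p\bu_3\big).
\end{equation}
We run the protocol with this $p$. Put $\alpha=(1-p)a+pa'$. Since $\rho\alpha=v_1>0$, we may define $\kappa=(b-pb')/\alpha\ge0$. By \eqref{eq:mix}, $v_1\le\delta\alpha$ and $\kappa v_1+v_2=b$. So for some $\epsilon>0$,
\begin{equation}\label{eq:slack}
\lambda_1\le\delta\alpha-\epsilon,\qquad \kappa\lambda_1+\lambda_2\le b-\epsilon .
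\end{equation}
(These are the conditions of the first dominant system in \cite{pappas}.) Define
\begin{equation*}
U=Q_1-\alpha B,\qquad W=\kappa Q_1+Q_2 .
\end{equation*}

\emph{The battery is empty only finitely often.} Every attempt of $s_1$ succeeds with probability at least $\alpha$, so $\mu_1\ge\alpha I$. Therefore, in every state,
\begin{equation}\label{eq:U}
\dr U\le\lambda_1-\alpha I-\alpha(\delta-I)\le-\epsilon .
\end{equation}
The strong law, applied to $U$ minus its accumulated drift, gives $U^t\to-\infty$ almost surely. Since $\alpha B^t\ge-U^t$,
\begin{equation}\label{eq:gamma}
\gamma_n:=\Pr[B^t=0\text{ for some }t\ge n]\longrightarrow0 .
\end{equation}

\emph{With free energy the queues are stable.} If $Q_2>0$, then $\bmu$ is $(\alpha,pb')$ or $(0,b)$, according as $I=1$ or $I=0$. In both cases $\kappa\mu_1+\mu_2=b$, so $\dr W\le-\epsilon$. If $Q_2=0$, then $W=\kappa Q_1$ and $\dr W\le b-\epsilon$. Thus, whatever the value of $I$,
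\begin{equation}\label{eq:W}
W\,\dr W\le-\epsilon W+b\kappa Q_1 .
\end{equation}
Consider the \emph{free chain}, the Markov chain on pairs $(Q_1,Q_2)$ obtained by letting $s_1$ transmit whenever $Q_1>0$. It satisfies \eqref{eq:W}, and also
\begin{equation}\label{eq:Q1}
Q_1\,\dr Q_1\le(\lambda_1-\alpha)Q_1\le-\epsilon Q_1 .
\end{equation}
A process with bounded increments has $\dr(X^2)\le2X\,\dr X+\text{const}$. Taking $K=1+b\kappa/\epsilon$, we get for a constant $C$
\begin{equation}\label{eq:foster}
\dr(W^2+KQ_1^2)\le C-2\epsilon(Q_1+Q_2).
\end{equation}
A run of slots without arrivals can empty first $Q_1$ and then $Q_2$. So $(0,0)$ can be reached from every state, and it has a self-loop. By Foster's criterion, the free chain converges to a probability distribution $\pi$.

\emph{The true queues have the same limit.} Start the free chain at time $n$ from $\bQ^n$, with the same arrivals, coins and channel outcomes as the true system. The two agree from then on unless the battery is empty at some time $t\ge n$. Hence, for every set $G$ of pairs,
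\begin{equation*}
\limsup_{t\to\infty}\big|\Pr[\bQ^t\in G]-\pi(G)\big|\le\gamma_n .
\end{equation*}
By \eqref{eq:gamma}, the law of $\bQ^t$ converges to $\pi$. Both queues therefore satisfy \eqref{eq:stable}.

\subsection{Rates outside $\cS$ cannot be stabilized}\label{sec:nec}

Let $\lam\notin\cS$, and let $p$ be arbitrary. The convex sets $\cT$ and $\lam+(0,\infty)^2$ are disjoint. Separating them gives a nonzero $\bw\ge0$ with
\begin{equation}\label{eq:sep}
\bw\cdot\lam\ \ge\ \max_{\bv\in\cT}\bw\cdot\bv=\bw\cdot\bu_2+\delta r,
\end{equation}
where $r=\max_j\bw\cdot(\bu_j-\bu_2)\ge0$. The number $r$ acts as the price of one unit of energy. The vector $\bmu$ is $0$ or $\bu_2$ when $I=0$, and a convex combination of $\bu_1$ and $\bu_3$ when $I=1$. So $\bw\cdot\bmu\le\bw\cdot\bu_2+rI$, and the process $L=\bw\cdot\bQ-rB$ satisfies
\begin{equation}\label{eq:L}
\dr L\ge\bw\cdot\lam-\bw\cdot\bu_2-rI-r(\delta-I)\ge0 .
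\end{equation}
Let $M$ be the martingale with $M^0=0$ and increments $L^{t+1}-L^t-\dr L$. Then
\begin{equation}\label{eq:lower}
\bw\cdot\bQ^t\ge L^t\ge L^0+M^t .
\end{equation}

We finish by showing that $M^t$ is large with a probability that does not vanish. Scale $\bw$ so that the increments of $M$ are at most $1$ in absolute value. The maximum in \eqref{eq:sep} is positive because $a,b,\delta>0$, so $w_i\lambda_i>0$ for some $i$. Given $\mathcal F_t$, the term $w_iA_i^t$ is independent of the rest of the increment. Each increment therefore has conditional variance at least $\sigma^2=w_i^2\lambda_i(1-\lambda_i)>0$.

Fix $t\ge4$ and let $Z=\exp(M^t/\sqrt t)$. For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. Conditioning one slot at a time gives
\begin{align*}
\E[Z]&\ge\Big(1+\frac{\sigma^2}{3t}\Big)^t\ge1+\frac{\sigma^2}{3},\\
\E[Z^2]&\le\Big(1+\frac4t\Big)^t\le e^4 .
\end{align*}
As in the Paley--Zygmund argument, the Cauchy--Schwarz inequality now yields
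\begin{equation*}
1+\sigma^2/3\le e^{x/\sqrt t}+e^2\Pr[M^t>x]^{1/2}.
\end{equation*}
Thus $\liminf_{t}\Pr[M^t>x]\ge\sigma^4/(9e^4)$ for every $x$. By \eqref{eq:lower}, the two queues cannot both satisfy \eqref{eq:stable}. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\emph{Remark.} The optimal access probabilities of \cite{pappas} for $\cR_1$ can be read from \eqref{eq:mix}. They are $p=0$ on $P_2P_1$, $p=1$ on $P_2P_3$, and $p=(\delta a-v_1)/(\delta\Delta_1)$ on $P_3P_1$ when $\Delta_1>0$. The value attached to $\bv$ stabilizes every rate pair that is smaller than $\bv$ in both coordinates.

\section{The Case of a Finite Battery}\label{sec:finite}

For finite $c$ and $\delta<1$, a smaller region is stated in \cite[Sec.~V]{pappas}. El Shafie and Sultan \cite{shafie} observed that it rests on a continuous-time formula that does not apply to the slotted model. They recomputed the occupancy of a battery drained in every slot, and concluded that the capacity does not affect the region. The drifts above prove their conclusion for the coupled system, in which energy is spent only on actual packets.

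\begin{theorem}\label{thm:finite}
Under \eqref{eq:standing} and the battery dynamics \eqref{eq:battery}, $\cR=\cR_1$ for every integer $c\ge1$.
\end{theorem}

\begin{IEEEproof}
Overflow only lowers $\dr B$, so \eqref{eq:L} still holds, and Section~\ref{sec:nec} gives $\cR\subset\cS$.

For $\lam\in\cS$, take $p,U,W,K$ as in Section~\ref{sec:suff}. If $Q_1>0$, then $I=1$ or $B=0$, so there is no overflow and \eqref{eq:U} holds. Since $|U-Q_1|\le c$ and $|\dr U|\le2$, we have $U\,\dr U\le-\epsilon Q_1+2c$ in every state. Using this in place of \eqref{eq:Q1}, we get for a constant $C'$
\begin{equation*}
\dr(W^2+KU^2)\le C'-2\epsilon(Q_1+Q_2).
\end{equation*}
From every state, the chain $(Q_1,Q_2,B)$ can reach $(0,0,c)$ through slots with a harvest and no arrivals, and that state has a self-loop. Foster's criterion gives \eqref{eq:stable}.
\end{IEEEproof}

\section{The Collision Channel with Erasures}\label{sec:collision}

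If overlapping packets are always lost, then $a'=b'=0$ and $\eta=-ab<0$. By Theorems~\ref{thm:main} and~\ref{thm:finite}, the region is \eqref{eq:R1c} for every capacity $1\le c\le\infty$. The upper boundary of $\cT$ is $P_2P_1$, so $p=0$ stabilizes the whole region. This recovers \cite[Sec.~VI]{pappas}, except that the edge $\lambda_1=\delta a$, which is included there, is unstable.

\section{Conclusion}\label{sec:conclusion}

The stability region of \cite{pappas} is governed by three linear functions of the state. The function $U$ shows that an infinite battery eventually stays charged. The function $W$ is served at the constant rate $b$ whenever the secondary has a packet. The function $L$ rules out all remaining rate pairs, including those on the boundary. The primary's activity indicator $I$ cancels from each of the three drift bounds, so the joint distribution of the queues and the battery never has to be computed.

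\begin{thebibliography}{99}

\bibitem{pappas}
N.~Pappas, J.~Jeon, A.~Ephremides, and A.~Traganitis, ``Optimal utilization of a cognitive shared channel with a rechargeable primary source node,'' \emph{J. Commun. Netw.}, vol.~14, no.~2, pp.~162--168, 2012; arXiv:1108.0194.

\bibitem{rao}
R.~Rao and A.~Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.

\bibitem{jeon}
J.~Jeon and A.~Ephremides, ``On the stability of random multiple access with stochastic energy harvesting,'' arXiv:1112.5995, 2011.

\bibitem{shafie}
A.~El~Shafie and A.~Sultan, ``Comments on `Optimal utilization of a cognitive shared channel with a rechargeable primary source node','' arXiv:1401.3174, 2014.

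\bibitem{tassiulas}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{neely}
M.~J. Neely, ``Energy optimal control for time-varying wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~7, 2006.

\bibitem{fayolle}
G.~Fayolle, ``On random walks arising in queueing systems: ergodicity and transience via quadratic forms as Lyapounov functions, Part I,'' \emph{Queueing Systems}, vol.~5, 1989.

\bibitem{ozel}
O.~Ozel and S.~Ulukus, ``Achieving AWGN capacity under stochastic energy harvesting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{morsi}
R.~Morsi, D.~S. Michalopoulos, and R.~Schober, ``Performance analysis of near-optimal energy buffer aided wireless powered communication,'' arXiv:1703.02328, 2017.

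\bibitem{hall}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{meyn}
S.~Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
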